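# Approximate Subdifferentials of Vector DC Mappings on Compact Sets and Grothendieck's Approximation Property

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $G$ be a Banach space ordered by a closed convex cone with nonempty interior and a bounded base. We prove that the weak Pareto version of the Martínez-Legaz–Seeger formula for a difference $H-K$ holds for every continuous convex $G$-valued mapping $K$ on a compact convex set if and only if $G$ has Grothendieck's approximation property. The same property is equivalent to the existence of strong $\epsilon$-subgradients for all these mappings and all interior $\epsilon$. It is also equivalent to their subdifferential regularity up to an arbitrarily small loss in the tolerance. The bounded base cannot be replaced by normality of the cone, even in a Hilbert space. By contrast, the strong formula holds without regularity for every closed normal cone with nonempty interior and every star lower semicontinuous convex $K$ with compact metrizable domain.

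**Keywords:** vector optimization; DC programming; approximate subdifferential; weak efficiency; approximation property

**MSC:** 90C46; 90C29; 46B28; 46B40

## 1. Introduction

Global optimality for a difference of convex (DC) functions can be described by the approximate subdifferentials of the two convex parts. This is the criterion of Hiriart-Urruty [1], which Martínez-Legaz and Seeger [2] developed into a formula for the approximate subdifferential of the difference.

Ammar, Laghdir, Ed-dahdah and Hanine [3] carried the formula over to mappings $H,K$ with values in a space $G$ ordered by a cone $G_+$:

$$\partial^s_\epsilon(H-K)(\tilde x)=\bigcap_{\eta\in G_+}\big\{\partial^s_{\eta+\epsilon}H(\tilde x)\boxminus\partial^s_\eta K(\tilde x)\big\}.\tag{1}$$

They assume the regularity condition of El Maghri [4], which says that the approximate subgradients of each scalarization of $K$ come from strong approximate subgradients of $K$. They leave a Pareto version for future work. Such a version matters because vector problems seldom have strong minimizers. For weak efficiency, the natural candidate is

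$$\partial^w_\epsilon(H-K)(\tilde x)=\bigcap_{\eta\in G_+}\big\{\partial^w_{\eta+\epsilon}H(\tilde x)\boxminus\partial^s_\eta K(\tilde x)\big\}.\tag{2}$$

Applied to the zero operator, (2) is the mixed optimality condition introduced by El Maghri [5].

Both formulas depend on $K$ having enough strong approximate subgradients. For orders that are not lattice orders, existence theorems for subgradients go back to Zowe [6], Fel'dman [7], Borwein [8] and Németh [9]. They concern points that are interior to the domain, in a topological or algebraic sense. Conjugation of convex mappings with general domains has been developed mainly for order complete lattices (see [10,11]). We consider compact domains, which have no interior points in infinite dimensions, and make no lattice assumption.

Our main result, Theorem 2, concerns closed cones with nonempty interior and a bounded base in a Banach space $G$. It states that (2) holds for all continuous convex mappings $K$ on compact convex sets exactly when $G$ has the approximation property of Grothendieck [12]. The same is true of the existence of strong approximate subgradients, and of the regularity assumed in [3] once an arbitrarily small loss of tolerance is allowed. Within this class of cones, the answer therefore depends only on the Banach space and not on the order. To our knowledge, this connection is new.

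Necessity already appears for affine mappings, where it is close to the definition of the approximation property. Sufficiency is harder, because composing $K$ with a finite-rank operator can destroy convexity. We prove a Jensen inequality with weights in the dual cone, by differentiating $K$ at a generic point and applying Grothendieck's trace criterion to the derivative.

Section 2 fixes the notation, and Section 3 proves the main theorem. Section 4 shows that sufficiency fails for a normal cone in a Hilbert space. Section 5 proves (1) on compact metrizable domains, for closed normal cones with nonempty interior, without regularity or the approximation property. Section 6 gives applications, and Section 7 concludes.

## 2. Preliminaries

Throughout, $E$ is a real Hausdorff locally convex space and $G\neq\{0\}$ is a real Banach space. The space of continuous linear mappings from $E$ to $G$ is denoted by $L(E,G)$. The cone $G_+\subset G$ is **closed, convex and normal, with nonempty interior**. We write $u\le v$ if $v-u\in G_+$, and $u<v$ if $v-u\in\operatorname{int}G_+$. Normality means that $0\le u\le v$ implies $\|u\|\le c\|v\|$ for a fixed constant $c$.

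Fix $e\in\operatorname{int}G_+$, let $G_+^*$ be the dual cone, and put

$$S:=\{s\in G_+^*:s(e)=1\}.$$

This set is convex and weak\* compact. We have $u\ge0$ (respectively, $u>0$) if and only if $s(u)\ge0$ (respectively, $s(u)>0$) for all $s\in S$. Outside Section 4, we give $G$ the equivalent norm $\|u\|=\max_{s\in S}|s(u)|$. Then $S$ spans $G^*$, and

$$\|u\|\le\rho\iff-\rho e\le u\le\rho e.$$

The cone is *well-based*, that is, it has a bounded base, if there is $h\in G^*$ such that

$$\|u\|\le h(u),\qquad\forall u\in G_+.\tag{3}$$

Examples are the closed pointed cones in finite dimensions and the cone $\{(t,y):t\ge\|y\|\}$ in $\mathbb R\times Y$, for any Banach space $Y$.

We adjoin to $G$ elements $\pm\infty$ with $-\infty<u<+\infty$ for $u\in G$. As in [3], $u-(+\infty)=-\infty$ and $(+\infty)-(+\infty)=+\infty$. A mapping $K:E\to G\cup\{+\infty\}$ is *proper* if $\operatorname{dom}K:=K^{-1}(G)$ is nonempty. Convexity refers to the order $\le$. We call $K$ *star lower semicontinuous* if $g\circ K$ is lower semicontinuous for every $g\in G_+^*\setminus\{0\}$.

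Let $\mathcal K(E,G)$ be the class of proper convex mappings that have a compact domain and are continuous on that domain. Let $\mathcal A(K)$ be the convex set of continuous affine mappings $A:E\to G$ with $A\le K$.

For a mapping $F$ that is finite at $\tilde x$, and for $\epsilon\in G_+$, the strong and weak $\epsilon$-subdifferentials are

$$\partial^s_\epsilon F(\tilde x):=\{T\in L(E,G):T(x-\tilde x)-\epsilon\le F(x)-F(\tilde x)\text{ for all }x\in E\},$$

$$\partial^w_\epsilon F(\tilde x):=\{T\in L(E,G):F(x)-F(\tilde x)<T(x-\tilde x)-\epsilon\text{ for no }x\in E\}.$$

For real functions, both are the usual set $\partial_\epsilon F(\tilde x)$. The point $\tilde x$ is an *$\epsilon$-minimizer* of $F$ if $0\in\partial^s_\epsilon F(\tilde x)$. It is *weakly $\epsilon$-efficient* if $0\in\partial^w_\epsilon F(\tilde x)$, and *weakly efficient* if this holds with $\epsilon=0$.

The star difference of $B,B'\subset L(E,G)$ is $B\boxminus B':=\{T:T+B'\subset B\}$. It equals $L(E,G)$ when $B'=\emptyset$. All measures below are Radon measures.

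## 3. Approximate Pareto Subdifferential of the Difference of Two Vector Mappings

**Definition 1** ([12]). A Banach space $G$ has the *approximation property* if, for every compact $W\subset G$ and every $\rho>0$, there is a finite-rank $P\in L(G,G)$ with $\|Pw-w\|\le\rho$ for all $w\in W$.

Every space with a Schauder basis has this property. Enflo [13] constructed a separable reflexive space without it.

**Theorem 1** ([12]; see [14], Theorem 1.e.4). *Suppose that $G$ has the approximation property. Let $g_n\in G^*$ and $u_n\in G$ satisfy $\sum_n\|g_n\|\|u_n\|<\infty$ and $\sum_ng_n(u)u_n=0$ for all $u\in G$. Then $\sum_ng_n(u_n)=0$.*

We first express (1) and (2) in terms of affine minorants.

**Lemma 1.** *Let $H,K:E\to G\cup\{+\infty\}$, $\tilde x\in\operatorname{dom}H\cap\operatorname{dom}K$, $\epsilon\in G_+$ and $T\in L(E,G)$. Put*

$$\widetilde H(x):=H(x)-H(\tilde x)-T(x-\tilde x)+\epsilon+K(\tilde x).$$

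1. *$T$ belongs to the left side of (1) if and only if $K\le\widetilde H$. It belongs to the right side if and only if $A\le\widetilde H$ for all $A\in\mathcal A(K)$.*
2. *$T$ belongs to the left side of (2) if and only if no $x\in\operatorname{dom}H$ satisfies $\widetilde H(x)<K(x)$. It belongs to the right side if and only if no $x\in\operatorname{dom}H$ and $A\in\mathcal A(K)$ satisfy $\widetilde H(x)<A(x)$.*
3. *Suppose that $\operatorname{dom}K$ is closed and convex and that $\mathcal A(K)\ne\emptyset$. For all $x\notin\operatorname{dom}K$ and $u\in G$, there is $A\in\mathcal A(K)$ with $A(x)>u$.*

**Proof.** The members of $\mathcal A(K)$ are exactly the mappings $K(\tilde x)+T'(\cdot-\tilde x)-\eta$ with $\eta\in G_+$ and $T'\in\partial^s_\eta K(\tilde x)$. Substituting this into the definitions gives the first two assertions.

For the third, take a continuous affine function $\ell$ with $\ell\le0$ on $\operatorname{dom}K$ and $\ell(x)>0$. Add a large multiple of $\ell(\cdot)e$ to any member of $\mathcal A(K)$. $\square$

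**Proposition 1.** *For $K\in\mathcal K(E,G)$, the following conditions are equivalent.*

**(i)** *$\partial^s_\epsilon K(x)\ne\emptyset$ for all $x\in\operatorname{dom}K$ and $\epsilon\in\operatorname{int}G_+$.*

**(ii)** *For all $x\in\operatorname{dom}K$, $g\in G_+^*\setminus\{0\}$ and $0\le\beta<\gamma$,*

$$\partial_\beta(g\circ K)(x)\subset\bigcup_{\eta\in G_+,\ g(\eta)=\gamma}g\circ\partial^s_\eta K(x).\tag{4}$$

**(iii)** *Formula (2) holds for all $H:E\to G\cup\{+\infty\}$, all $\tilde x\in\operatorname{dom}H\cap\operatorname{dom}K$ and all $\epsilon\in G_+$.*

**(iv)** *If $H\in\mathcal K(E,G)$, $\tilde x\in\operatorname{dom}H\cap\operatorname{dom}K$ and $\partial^s_\eta K(\tilde x)\subset\partial^w_\eta H(\tilde x)$ for all $\eta\in G_+$, then $\tilde x$ is weakly efficient for $H-K$.*

The right side of (4) always lies in $\partial_\gamma(g\circ K)(x)$. For $\gamma>0$, the weak regular $\gamma$-subdifferentiability assumed in [3] is therefore the limiting case $\beta=\gamma$ of (4).

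**Proof.** Put $C:=\operatorname{dom}K$.

(i)$\Rightarrow$(ii). By scaling, we may assume $g\in S$. Let $x^*\in\partial_\beta(g\circ K)(x)$ and

$$a:=g(K(x))+\langle x^*,\cdot-x\rangle-\gamma.$$

Then $a<g\circ K$ on $C$. We claim that some $A\in\mathcal A(K)$ satisfies $g\circ A>a$ on $C$.

If not, separate the nonempty convex set $\{g\circ A-a:A\in\mathcal A(K)\}$ from the open cone of strictly positive continuous functions on $C$. This gives a probability measure on $C$ whose barycenter $z$ satisfies $g(A(z))\le a(z)$ for all $A\in\mathcal A(K)$. However, (i) provides minorants with $A(z)=K(z)-\rho e$ for every $\rho>0$. This contradiction proves the claim.

Now $A':=A-(g\circ A-a)e$ belongs to $\mathcal A(K)$ and $g\circ A'=a$. Let $T'$ be its linear part and $\eta:=K(x)-A'(x)\in G_+$. Then $T'\in\partial^s_\eta K(x)$, $g\circ T'=x^*$ and $g(\eta)=\gamma$.

(ii)$\Rightarrow$(i). Fix $x\in C$ and $\epsilon>0$. The set $N:=\{\eta\in G_+:\partial^s_\eta K(x)\ne\emptyset\}$ is convex. Each $g\circ K$ is proper, convex and lower semicontinuous, so the left side of (4) is nonempty for $\beta>0$. Hence $\inf_Ng=0$ for every $g\in G_+^*\setminus\{0\}$.

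If $N$ missed $\epsilon-\operatorname{int}G_+$, separation would give such a $g$ with $\inf_Ng\ge g(\epsilon)>0$. So some $\eta\in N$ satisfies $\eta<\epsilon$, and $\partial^s_\epsilon K(x)\neq\emptyset$.

(i)$\Rightarrow$(iii). By Lemma 1, it suffices to show that $u\in G$ and $u<K(x)$ imply $u<A(x)$ for some $A\in\mathcal A(K)$. For $x\in C$, apply (i) with the tolerance $(K(x)-u)/2$. For $x\notin C$, use part 3 of Lemma 1.

(iii)$\Rightarrow$(iv). Apply (2) with $\epsilon=0$ to the zero operator.

(iv)$\Rightarrow$(i). Suppose that $\partial^s_\epsilon K(x)=\emptyset$ for some $x\in C$ and $\epsilon>0$. Then $C\ne\{x\}$, so we may choose $\tilde x\in C\setminus\{x\}$. Let $H$ be affine on $[\tilde x,x]$ and $+\infty$ elsewhere, with

$$H(\tilde x)=K(\tilde x),\qquad H(x)=K(x)-\epsilon.$$

The point $\tilde x$ is not weakly efficient for $H-K$. By (iv) and Lemma 1, there are $A\in\mathcal A(K)$ and $y\in[\tilde x,x]$ with $(A-H)(y)>0$. Since $A-H$ is affine on the segment and $(A-H)(\tilde x)\le0$, we get $A(x)>K(x)-\epsilon$. The linear part of $A$ then belongs to $\partial^s_\epsilon K(x)$, a contradiction. $\square$

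The next lemma finds points at which a continuous convex function is differentiable on average with respect to a given measure. Combining a perturbed maximum with Baire's theorem is a classical route to generic differentiability (compare [15]). Here, an extra variable $r$ compensates for the lack of interior points.

**Lemma 2.** *Let $C\subset E$ be compact and convex with $0\in C$. Let $k:C\to\mathbb R$ be continuous and convex, and let $\mu$ be a probability measure on $C$ with barycenter $0$. Then*

$$\lim_{t\downarrow0}\int_C\frac{k(z+tx)-k(z)}t\,d\mu(x)=0\tag{5}$$

*for a dense set of points $(r,z)$ of $Z:=\{(r,z):0\le r<1,\ z\in rC\}$.*

**Proof.** If $(r,z)\in Z$, $x\in C$ and $0<t<1-r$, then $z+tx\in(r+t)C\subset C$. The integral in (5) is nonnegative by Jensen's inequality and is nondecreasing in $t$. For fixed $t$, it is continuous on $Z\cap\{r<1-t\}$. Its limit $\phi(r,z)$ is therefore nonnegative and upper semicontinuous on $Z$.

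The space $Z$ is locally compact. By Baire's theorem, it suffices to prove that $\{\phi\le\rho\}$ is dense for every $\rho>0$.

Fix $(r_0,z_0)\in Z$, a number $0<\delta<1-r_0$, and a neighborhood $V$ of $z_0$ in $C$. Shrink $V$ so that $k<k(z_0)+\rho\delta$ on $V$. The topology of $C$ is its weak topology, so there are $x_1^*,\dots,x_m^*\in E^*$ for which

$$q(z):=\sum_{i=1}^m\langle x_i^*,z-z_0\rangle^2$$

satisfies $C\cap\{q<1\}\subset V$. Choose $M>\max_Ck-\min_Ck$. Let $(r,z)$ maximize $k(z)-Mq(z)-\rho r$ on the compact set $Z\cap\{r_0\le r\le r_0+\delta\}$. Comparison with $(r_0,z_0)$ gives

$$Mq(z)+\rho(r-r_0)\le k(z)-k(z_0).$$

Thus $q(z)<1$, so $z\in V$, and consequently $r<r_0+\delta$.

For $0<t<r_0+\delta-r$ and every $x\in C$, comparison with $(r+t,z+tx)$ now gives

$$k(z+tx)-k(z)\le M\big(q(z+tx)-q(z)\big)+\rho t.$$

Integrate with respect to $\mu$. The terms linear in $x$ vanish, and the right side becomes $\rho t+O(t^2)$. Hence $\phi(r,z)\le\rho$. $\square$

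The following Jensen inequality is the central step.

**Lemma 3.** *Suppose that $G$ has the approximation property and $G_+$ is well-based. Let $K\in\mathcal K(E,G)$, $C:=\operatorname{dom}K$ and $K(0)=0$. Let $\nu$ be a probability measure on $S\times C$ such that*

$$\int s(u)\langle x^*,x\rangle\,d\nu(s,x)=0,\qquad\forall u\in G,\ \forall x^*\in E^*.\tag{6}$$

*Then $\int s(K(x))\,d\nu(s,x)\ge0$.*

**Proof.** Taking $u=e$ in (6) shows that the marginal $\mu$ of $\nu$ on $C$ has barycenter $0$. Let $h$ satisfy (3), and apply Lemma 2 to the continuous convex function $k:=h\circ K$. Fix $(r,z)\in Z$ with $r<1/2$ at which (5) holds, and put

$$D_t(x):=\frac{K(z+tx)-K(z)}t,\qquad0<t\le\tfrac12.$$

*Step 1: the quotients converge in $L^1$.* For $t'<t$, convexity gives $D_{t'}\le D_t$. By (3) and Jensen's inequality,

$$\int\|D_t-D_{t'}\|\,d\nu\le\int h(D_t-D_{t'})\,d\nu\le\int h(D_t)\,d\nu.$$

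The last integral tends to $0$ as $t\downarrow0$, by (5). Hence $D_t$ converges to some $D$ in the Bochner space $L^1(\nu;G)$.

*Step 2: the limit defines the zero operator.* Let $u\in G_+$. By (6), the marginal on $C$ of the positive measure $s(u)\,d\nu$ is a multiple of a probability measure with barycenter $0$. Jensen's inequality, applied to each scalarization of $K$, gives

$$\int s(u)D_t\,d\nu\ge0.$$

If $0\le u\le e$, the same holds for $e-u$. Using (3) again, we obtain

$$\Big\|\int s(u)D_t\,d\nu\Big\|\le h\Big(\int s(u)D_t\,d\nu\Big)\le\int h(D_t)\,d\nu\longrightarrow0.$$

Since the order interval $[0,e]$ spans $G$,

$$\int s(u)D\,d\nu=0,\qquad\forall u\in G.\tag{7}$$

*Step 3: its trace vanishes.* Expanding $D$ in an absolutely convergent series of simple functions, write $D=\sum_nf_nu_n$ with $f_n\in L^1(\nu)$, $u_n\in G$ and $\sum_n\|f_n\|_1\|u_n\|<\infty$. Define $g_n(u):=\int f_n\,s(u)\,d\nu$, so that $\|g_n\|\le\|f_n\|_1$. Equation (7) says that $\sum_ng_n(u)u_n=0$ for every $u$. Theorem 1 yields

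$$\int s(D)\,d\nu=\sum_ng_n(u_n)=0.$$

The numbers $\int s(D_t)\,d\nu$ decrease to this value as $t\downarrow0$, so they are nonnegative. Taking $t=1/2$ gives

$$\int s\big(K(z+x/2)-K(z)\big)\,d\nu\ge0.$$

By Lemma 2, we may let $(r,z)\to(0,0)$ through such points. Continuity gives $\int s(K(x/2))\,d\nu\ge0$. Since $K(x)\ge2K(x/2)$, the result follows. $\square$

We can now prove the main result.

**Theorem 2.** *Let $G_+$ be a closed well-based convex cone with nonempty interior in the Banach space $G$, and let $E$ be an infinite-dimensional Banach space. The following statements are equivalent.*

**(a)** *$G$ has the approximation property.*

**(b)** *Every $K\in\mathcal K(E,G)$ satisfies the equivalent conditions (i)–(iv) of Proposition 1.*

*Moreover, (a) implies (b) for every Hausdorff locally convex space $E$, and the subgradient in (i) can be chosen of finite rank. For an infinite-dimensional Banach space $E$, (b) implies (a) also when the cone is normal instead of well-based.*

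**Proof.** (a)$\Rightarrow$(b). Every $\epsilon>0$ dominates $\rho e$ for some $\rho>0$. After translations, it suffices to assume $K(0)=0$ and to find a finite-rank $T\in\partial^s_{\rho e}K(0)$.

Suppose that there is none, and put $C:=\operatorname{dom}K$. As $T$ runs over the finite-rank members of $L(E,G)$, the functions

$$(s,x)\mapsto s(K(x))+\rho-s(Tx)$$

form an affine subspace of the continuous functions on $S\times C$. This subspace misses the open cone of strictly positive functions. Separation gives a probability measure $\nu$ with

$$\int s(Tx)\,d\nu=0\ \text{ for all finite-rank }T,\qquad\int s(K(x))\,d\nu\le-\rho.$$

For $T=\langle x^*,\cdot\rangle u$, the first relation is (6). The second then contradicts Lemma 3.

(b)$\Rightarrow$(a). Let $W\subset G$ be compact and let $\rho>0$. We may assume that $W$ is convex and symmetric. Choose a sequence $(g_n)$ in the unit ball of $G^*$ that separates the points of $W$, and a normalized basic sequence $(y_n)$ in $E$. Define

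$$ju:=\sum_{n\ge1}2^{-n}g_n(u)y_n,\qquad u\in G.\tag{8}$$

Then $j$ is an affine homeomorphism of $W$ onto $j(W)$. Let $K$ be its inverse on $j(W)$ and $+\infty$ elsewhere, so that $K\in\mathcal K(E,G)$.

Take $T\in\partial^s_{\rho e}K(0)$. Applying the subgradient inequality at $jw$ and at $-jw$ gives

$$\|Tjw-w\|\le\rho,\qquad\forall w\in W.\tag{9}$$

Truncating (8) shows that $Tj$ is a norm limit of finite-rank operators. One of them is within $2\rho$ of the identity on $W$. This argument does not use (3). $\square$

For other normal cones, the theorem gives a sufficient condition and a natural counterexample.

**Corollary 1.**

1. *Suppose that the identity of $G$ can be approximated uniformly on compact sets by positive finite-rank operators. Then every $K\in\mathcal K(E,G)$ satisfies (i)–(iv).*
2. *Let $G$ be the space of bounded self-adjoint operators on complex $\ell_2$, ordered by the positive semidefinite cone. For every infinite-dimensional Banach space $E$, conditions (i)–(iv) fail for some $K\in\mathcal K(E,G)$ that is affine on its domain.*

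**Proof.** 1. Choose a positive finite-rank $P$ with $\|PK-K\|\le\rho$ on $\operatorname{dom}K$. The mapping $PK$ is convex and takes values in the finite-dimensional space $P(G)+\mathbb Re$. The induced cone there is well-based and has $e$ as an interior point. By Theorem 2, there is $T\in\partial^s_{\rho e}(PK)(x)$. Then $T\in\partial^s_{3\rho e}K(x)$.

2. The complexification of $G$ fails the approximation property, by Szankowski's theorem [16]. Hence $G$ fails it too, and the second part of the proof of Theorem 2 supplies $K$. $\square$

**Remark 1.** The hypothesis of part 1 is strictly stronger than the approximation property. A positive operator satisfies $\|P\|=\|Pe\|$, so that hypothesis implies the bounded approximation property. Figiel and Johnson [17] found a space $Y$ with the approximation property but without the bounded one. Theorem 2 applies to $\mathbb R\times Y$ with the cone $\{t\ge\|y\|\}$, although no such positive approximations exist.

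**Remark 2.** Continuity of $K$ in Theorem 2 cannot be replaced by star lower semicontinuity. Take $G=\mathbb R\times\ell_2$ with the cone $\{t\ge\|y\|\}$, and use the closed unit ball of $G$ as $W$ in (8). Then $j(W)$ is compact, and $K=j^{-1}$ is continuous on it for the weak topology of $G$. With $\rho=1/2$, inequality (9) would make the compact operator $Tj$ invertible. Hence $\partial^s_{e/2}K(0)=\emptyset$.

## 4. A Counterexample for a Normal Cone in a Hilbert Space

A closed normal cone in a Hilbert space has weakly compact order intervals, which is a standard hypothesis for subdifferentiability at interior points [6,8]. On compact domains, this cannot replace the bounded base.

**Theorem 3.** *There is a separable Hilbert space $G$ with a closed normal convex cone $G_+$ and a point $e\in\operatorname{int}G_+$ having the following property. For every infinite-dimensional Banach space $E$, some $K\in\mathcal K(E,G)$ satisfies $K(0)=0$ and $\partial^s_{e/2}K(0)=\emptyset$.*

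The next lemma and the telescoping of traces below are adapted from Davie's construction [18] of a space without the approximation property. The additional ingredient is a convex thresholding term, which makes the mapping continuous in a Hilbert norm.

Let $V_k$ be the Euclidean space of dimension $2^k$.

**Lemma 4.** *For all sufficiently large $k$, there are finite sets $\Omega_k$ and unit vectors $a_\omega\in V_k$, $b_\omega\in V_{k+1}$, indexed by $\omega\in\Omega_k$, with the following properties. Here $\mathbb E_k$ denotes the average over $\Omega_k$.*

1. *$\mathbb E_ka_\omega=0$, $\mathbb E_kb_\omega=0$, $\mathbb E_ka_\omega b_\omega^{\top}=0$, $\mathbb E_ka_\omega a_\omega^{\top}=2^{-k}I$ and $\mathbb E_kb_\omega b_\omega^{\top}=2^{-k-1}I$.*
2. *$|\langle a_\omega,a_{\omega'}\rangle|\le2^{-k/3}$ and $|\langle b_\omega,b_{\omega'}\rangle|\le2^{-k/3}$ for distinct $\omega,\omega'\in\Omega_k$.*
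3. *$|\langle b_\omega,a_{\omega'}\rangle|\le2^{-k/3}$ for $\omega\in\Omega_k$ and $\omega'\in\Omega_{k+1}$.*

**Proof.** Put $d=2^k$ and $\Omega_k=(\mathbb Z/2\mathbb Z)^{k+2}$. Split the $4d$ characters of this group into $d$ quadruples. Order the quadruples independently and uniformly at random as $(\chi_{i1},\dots,\chi_{i4})$, and set

$$a_\omega=d^{-1/2}\big(\chi_{i1}(\omega)\big)_{i\le d},\qquad b_\omega=(2d)^{-1/2}\big(\chi_{i2}(\omega),\chi_{i3}(\omega)\big)_{i\le d}.$$

With probability $1/4$, the trivial character is in fourth position. In that event, property 1 follows from the orthogonality of characters.

Each inner product in property 2 is an average of $d$ independent variables in $[-1,1]$. Its expectation is $(4d)^{-1}\sum_\chi\chi(\omega+\omega')=0$. By Hoeffding's inequality, its modulus exceeds $d^{-1/3}$ with probability at most $2\exp(-d^{1/3}/2)$. There are $O(d^2)$ such products, so properties 1 and 2 hold together for some choice when $k$ is large.

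Fix these choices for all large $k$. For each $k$, multiply the coordinates of the vectors $b_\omega$ by independent random signs, using the same signs for all $\omega\in\Omega_k$. This preserves properties 1 and 2. Each product in property 3 becomes an average of $2d$ independent symmetric signs, and the same estimate gives a suitable choice. $\square$

**Proof of Theorem 3.** Choose $k_0\ge2$ so that Lemma 4 applies and $2\cdot2^{-k/3}\le(k+1)^{-16}$ for all $k\ge k_0$. Let $\Omega$ be the disjoint union of the sets $\Omega_k$, $k\ge k_0$. At the first level only, redefine $a_\omega:=0$ for $\omega\in\Omega_{k_0}$.

Let $Y$ be the Hilbert sum of the spaces $V_k$, $k>k_0$. Put

$$\xi_\omega:=b_\omega+a_\omega,\qquad v_\omega:=b_\omega-a_\omega,\qquad\delta_k:=k^{-8}.$$

Vectors whose levels differ by at least two are orthogonal. Lemma 4 therefore gives, for distinct $\omega\in\Omega_k$ and $\omega'\in\Omega_l$,

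$$|\langle v_\omega,v_{\omega'}\rangle|\le\delta_k\delta_l,\qquad|\langle\xi_\omega,v_{\omega'}\rangle|\le\delta_k\delta_l.\tag{10}$$

For $k>k_0$, we have $\|v_\omega\|^2=2$ and $\langle\xi_\omega,v_\omega\rangle=0$. For $k=k_0$, we have $\langle\xi_\omega,v_\omega\rangle=1$.

*Step 1: the cone.* Let $G:=\mathbb R\oplus Y$ with its Hilbert norm, $e:=(1,0)$, and $w_\omega:=(\delta_k,v_\omega)$ for $\omega\in\Omega_k$. Let $\Gamma_0:=\{(t,y):t\ge2\|y\|\}$, and let $\Gamma_1$ be the convex cone generated by the $w_\omega$ of levels $k>k_0$. Define

$$G_+:=\overline{\Gamma_0+\Gamma_1}.$$

Clearly $e\in\operatorname{int}G_+$. To check normality, let $u=p+q$ and $u'=p'+q'$ with $p,p'\in\Gamma_0$ and $q,q'\in\Gamma_1$. All four vectors have nonnegative first coordinate, so $\|p\|+\|p'\|\le2\|u+u'\|$. By (10), $\langle q,q'\rangle\ge0$, and hence

$$\|q\|\le\|q+q'\|\le3\|u+u'\|.$$

Thus $\|u\|\le5\|u+u'\|$. This inequality passes to the closure, so $G_+$ is normal.

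The functionals $s_\omega(t,y):=t+\langle\xi_\omega,y\rangle$ are nonnegative on $\Gamma_0$, because $\|\xi_\omega\|\le\sqrt2$. They are nonnegative on the generators of $\Gamma_1$, by (10) and the identities following it. So $s_\omega\in S$ for all $\omega\in\Omega$.

*Step 2: the mapping.* Let $X$ be the Hilbert space of sequences $x=(x_k)_{k>k_0}$, with $x_k\in V_k$ and $\|x\|_X^2:=\sum_k4^{-k}\|x_k\|^2<\infty$. The unweighted pairing $x\mapsto\langle x,v_\omega\rangle$ is continuous on $X$.

The set

$$\Theta:=\Big\{t\in\mathbb R_+^\Omega:\ \sum_{k\ge k_0}k^{-2}\sum_{\omega\in\Omega_k}t_\omega\le1\Big\}$$

is convex and compact in the product topology. The series $x(t):=\sum_k\sum_{\omega\in\Omega_k}t_\omega v_\omega$ converges in $X$, uniformly on $\Theta$. Hence $C:=x(\Theta)$ is compact and convex.

Put $\varphi_\omega:=0$ for $\omega\in\Omega_{k_0}$. For $\omega\in\Omega_k$ with $k>k_0$, define the continuous convex function

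$$\varphi_\omega(x):=\tfrac12\max\{\langle x,v_\omega\rangle-\delta_k,\,0\}.$$

For such $\omega$, (10) gives $|\langle x(t),v_\omega\rangle-2t_\omega|\le\delta_k$. The remainder $r_\omega:=t_\omega-\varphi_\omega(x(t))$ therefore satisfies

$$0\le r_\omega\le\min\{t_\omega,\delta_k\}.\tag{11}$$

Define

$$K(x(t)):=\sum_{k\ge k_0}\ \sum_{\omega\in\Omega_k}\big[\varphi_\omega(x(t))\,w_\omega-t_\omega(0,v_\omega)\big],\tag{12}$$

and put $K:=+\infty$ outside $C$.

For $k>k_0$, the $k$th term of (12) has first coordinate in $[0,k^{-6}]$. Its second coordinate is $-\sum_{\omega\in\Omega_k}r_\omega v_\omega$. By (10) and (11),

$$\Big\|\sum_{\omega\in\Omega_k}r_\omega v_\omega\Big\|^2\le2\delta_kk^2+\delta_k^2k^4\le3k^{-6}.$$

So (12) converges in $G$, uniformly on $\Theta$. Each term is continuous and $G_+$-convex in $t$, and hence so is the sum.

The sum depends only on $x=x(t)$. This is clear for its first coordinate, and its second coordinate equals $\sum_\omega\varphi_\omega(x)v_\omega-x$ in each block $V_k$. Since $t\mapsto x(t)$ is an affine quotient map between compact sets, $K\in\mathcal K(X,G)$. Also $K(0)=0$.

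*Step 3: there is no approximate subgradient.* For $\omega\in\Omega_k$, put $x_\omega:=k^2v_\omega\in C$. By (11), $\varphi_\omega(x_\omega)\le k^2$ and $\varphi_{\omega'}(x_\omega)=0$ for $\omega'\ne\omega$. Thus $s_\omega(K(x_\omega))$ equals $-k_0^2$ if $k=k_0$, and lies in $[0,k^2\delta_k]$ if $k>k_0$. Consequently,

$$\sum_{k\ge k_0}k^{-2}\,\mathbb E_k\,s_\omega(K(x_\omega))\le-1+\sum_{k>k_0}\delta_k<-\tfrac34.\tag{13}$$

Let $T=(T_0,T_1)\in L(X,G)$. Let $\theta_k$ be the average of $\langle y,T_1y\rangle$ over an orthonormal basis of $V_k$. Then $|\theta_k|\le2^{-k}\|T_1\|$. By property 1 of Lemma 4, $\mathbb E_k\,s_\omega(Tv_\omega)$ equals $\theta_{k_0+1}$ if $k=k_0$, and equals $\theta_{k+1}-\theta_k$ if $k>k_0$. Therefore,

$$\sum_{k\ge k_0}k^{-2}\,\mathbb E_k\,s_\omega(Tx_\omega)=\lim_{k\to\infty}\theta_k=0.\tag{14}$$

If $T\in\partial^s_{e/2}K(0)$, then $s_\omega(K(x_\omega))\ge s_\omega(Tx_\omega)-1/2$ for every $\omega$. Since $\sum_{k\ge k_0}k^{-2}<1$, this is incompatible with (13) and (14). Hence $\partial^s_{e/2}K(0)=\emptyset$.

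Finally, let $E$ be any infinite-dimensional Banach space. Choose an injective $j\in L(X,E)$, as in (8), and consider $K\circ j^{-1}$ on $j(C)$. An $e/2$-subgradient $T$ of this mapping at $0$ would give $Tj\in\partial^s_{e/2}K(0)$. $\square$

## 5. The Strong Formula without Regularity

The obstructions found above do not affect formula (1). Only the standing assumptions on $G_+$ are used in this section.

**Theorem 4.** *Let $K:E\to G\cup\{+\infty\}$ be proper, convex and star lower semicontinuous, with compact metrizable domain. Then (1) holds for all $H:E\to G\cup\{+\infty\}$, all $\tilde x\in\operatorname{dom}H\cap\operatorname{dom}K$ and all $\epsilon\in G_+$.*

We use Hervé's characterization of extreme points (see [19], Chapter I). If $g$ is an extreme point of $S$ and $f$ is a continuous real function on $S$, then

$$f(g)=\inf\{g(w):w\in G,\ s(w)\ge f(s)\text{ for all }s\in S\}.\tag{15}$$

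**Proof.** Put $C:=\operatorname{dom}K$. We first show that $K$ is bounded below.

The closed sets $\{x\in C:K(x)\le ne\}$, $n\in\mathbb N$, cover $C$. By Baire's theorem, one of them is a neighborhood in $C$ of some point $y$. It contains $C':=y+\lambda(C-y)$ for some $0<\lambda<1$. Each $s\circ K$, $s\in S$, is bounded above on $C'$, and is bounded below there by lower semicontinuity. The uniform boundedness principle shows that $K(C')$ is bounded. Since

$$\lambda K(x)\ge K(y+\lambda(x-y))-(1-\lambda)K(y),\qquad x\in C,$$

there is $m>0$ with $K\ge-me$. In particular, $\mathcal A(K)\ne\emptyset$.

By Lemma 1, it remains to prove the following: if $x\in C$, $u\in G$ and $A(x)\le u$ for all $A\in\mathcal A(K)$, then $K(x)\le u$.

Suppose that $K(x)\not\le u$. Let $Q$ be the weak\* closure of the extreme points of $S$. By the Krein–Milman theorem, $Q$ determines the order of $G$. Hence

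$$O:=\{s\in Q:s(K(x))>s(u)\}$$

is a nonempty open subset of $Q$.

As $C$ is metrizable, there is a sequence $(a_j)$ of continuous affine functions on $E$ that is dense among all such functions for the uniform norm on $C$. By the scalar Fenchel–Moreau theorem, $O$ is covered by the closed sets

$$Q_{j,n}:=\{s\in Q:\ a_j\le s\circ K\text{ on }C,\ \ a_j(x)\ge s(u)+1/n\}.$$

By Baire's theorem, some $Q_{j,n}$ contains a nonempty open subset $O'$ of $Q$. Choose an extreme point $g\in O'$.

Take a continuous $f\ge0$ on $S$ with $f(g)=0$ and $f\ge m+\max_C|a_j|$ on $Q\setminus O'$. By (15), there is $w\in G$ with $s(w)\ge f(s)$ on $S$ and $g(w)<1/n$. Put $A:=a_j(\cdot)e-w$. On $C$, we have

$$s\circ A\le a_j\le s\circ K\quad(s\in O'),\qquad s\circ A\le-m\le s\circ K\quad(s\in Q\setminus O').$$

So $A\in\mathcal A(K)$. But $g(A(x))=a_j(x)-g(w)>g(u)$, a contradiction. $\square$

**Remark 3.** The proof of (ii)$\Rightarrow$(i) in Proposition 1 works at each point separately. The mappings in Theorem 3 and in part 2 of Corollary 1 therefore fail the regularity hypothesis of [3] at $0$. By Theorem 4, they still satisfy (1).

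## 6. Application to DC Vector Programming Problems and Delta-Convex Mappings

Consider the problem

$$(P)\qquad\min\ \big(H(x)-K(x)\big),\quad x\in C,$$

where $C\subset E$ is nonempty, compact and convex, $K:C\to G$ is continuous and convex, and $H:C\to G\cup\{+\infty\}$ is arbitrary. Further constraints can be included in $H$. Denote by $H_C$ and $K_C$ the extensions by $+\infty$ outside $C$.

**Corollary 2.** *Let $\tilde x\in\operatorname{dom}H$ and $\epsilon\in G_+$.*

1. *Suppose that $G$ has the approximation property and $G_+$ is well-based. Then $\tilde x$ is weakly $\epsilon$-efficient for $(P)$ if and only if*
$$\partial^s_\eta K_C(\tilde x)\subset\partial^w_{\eta+\epsilon}H_C(\tilde x),\qquad\forall\eta\in G_+.\tag{16}$$
2. *Suppose that $C$ is metrizable. Then $\tilde x$ is an $\epsilon$-minimizer of $(P)$ if and only if*
$$\partial^s_\eta K_C(\tilde x)\subset\partial^s_{\eta+\epsilon}H_C(\tilde x),\qquad\forall\eta\in G_+.$$

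**Proof.** Apply Theorems 2 and 4 to $H_C-K_C$ and the zero operator. $\square$

Taking $H=0$ gives criteria for maximizing a convex mapping on $C$. The approximation property cannot be removed from part 1. Without it, Theorem 2 provides, in every infinite-dimensional Banach space $E$, a problem with continuous convex data in which (16) holds with $\epsilon=0$ at a point that is not weakly efficient.

The main theorem also has a form that mentions no order. Following Veselý and Zajíček [20], a continuous function $k:C\to\mathbb R$ *controls* a continuous mapping $F$ from $C$ to a Banach space $Y$ if $k+y^*\circ F$ is convex whenever $\|y^*\|\le1$. The mapping $F$ is then called *delta-convex*.

**Corollary 3.** *Let $E$ be an infinite-dimensional Banach space. A Banach space $Y$ has the approximation property if and only if the following holds. Whenever $k$ controls $F:C\to Y$ on a compact convex set $C\subset E$, and $a$ is a continuous affine function on $E$ with $a<k$ on $C$, there is a continuous affine mapping $B:E\to Y$ with*

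$$\|F(x)-B(x)\|\le k(x)-a(x),\qquad\forall x\in C.$$

**Proof.** Suppose that $Y$ has the approximation property. Then so does $G=\mathbb R\times Y$, and $K=(k,F)$ is convex for the cone $\{t\ge\|y\|\}$. By Theorem 2, $K$ satisfies (i). The proof of (i)$\Rightarrow$(ii), with $e=(1,0)$ and $g$ the first coordinate, gives a minorant of $K$ of the form $(a,B)$. This is the required inequality.

Conversely, take $k=0$, $a=-\rho$ and $F=j^{-1}$ on $j(W)$, with $j$ as in (8) for a compact convex symmetric set $W\subset Y$. By symmetry, the linear part of $B$ satisfies (9), and the proof ends as in Theorem 2. $\square$

## 7. Conclusions and Discussion

On compact convex domains, the strong and Pareto formulas for a difference of vector mappings behave differently. For closed normal cones with nonempty interior and metrizable domains, the strong formula needs only convexity and star lower semicontinuity of the subtracted mapping. When the cone is also well-based, the weak Pareto formula holds for all continuous convex subtracted mappings exactly when the objective space has the approximation property.

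Two questions remain open here. For general normal cones, the approximation property is necessary, and positive finite-rank approximation is sufficient. Theorem 3 shows that the first is not sufficient, and Remark 1 shows that the second is not necessary. We do not know an exact condition on the ordered space alone.

The second question concerns lower semicontinuity in the order sense, which lies between continuity and star lower semicontinuity. Lemma 2 uses continuity, and we do not know whether Theorem 2 extends to this class or requires a stronger approximation property there.
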